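\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}

\title{From Neuron Compression to the Width Threshold\\ for Spurious Valleys in Shallow Polynomial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every polynomial activation, the order of the width beyond which one-hidden-layer networks have no spurious valleys. Venturi, Bandeira, and Bruna conjectured that it is enough to take a constant multiple of the width that represents the whole function class. For an activation of degree $k$ and $n$ inputs, that width has order $n^{k-1}$. We prove that the conjecture holds if and only if $k\le3$. For every cubic activation, all sublevel sets of every convex loss are path connected from width $198(n+2)^2$ on. This improves the sufficient width from order $n^3$ to the optimal order $n^2$. The proof switches off neurons one at a time along paths of constant network function, which are built from Tverberg's theorem and a linear subspace on a real cubic. For every activation of degree $k\ge4$, the threshold is $(1+o(1))n^k/k!$. The valleys that prove this occur with Gaussian inputs and noiseless labels, have positive volume, and survive perturbation of the labels. For $z^k$ and a suitable input distribution, they occur with a teacher of only $k+1$ neurons.
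\end{abstract}

\section{Introduction}\label{sec:introduction}

How wide must a shallow network with polynomial activation be before every parameter point can be joined to a global minimizer without exceeding its initial loss? A component of a sublevel set from which this is impossible is a spurious valley. We find the order of the required width for every polynomial activation.

Venturi, Bandeira, and Bruna \cite{Venturi2019} introduced two candidates for the answer. The upper intrinsic dimension $\dim^*$ is the dimension of the space spanned by all neurons. The lower intrinsic dimension $\dim_*$ is the least width at which every element of that space is a network. In degree $k$ with $n$ inputs, these numbers have orders $n^k$ and $n^{k-1}$. They proved that width $\dim^*$ excludes spurious valleys, and that width $O(\dim_*)$ suffices for the square loss with the activations $z$ and $z^2$. They conjectured that $O(\dim_*)$ suffices for every sufficiently regular activation with $\dim_*<\infty$ \cite[Section~3]{Venturi2019}. Since $\dim^*\le(n+1)\dim_*$, the content of the conjecture is that the constant does not grow with $n$. It predicts that valleys disappear once the number of parameters is a large enough constant multiple of the dimension of the function space.

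Our method comes from the work of Baturin \cite{Baturin2026} on ReLU networks, which develops a construction of Freeman and Bruna \cite{FreemanBruna2017}. There the barrier between two points is controlled by the cost of compressing them: a compressed network has inactive neurons, these can be relocated for free, and the remaining motion is convex. We ask when the cost of compression is exactly zero.

This requires a different way to compress. Merging nearby directions, as in \cite{Baturin2026}, changes the network function slightly. Adjusting output coefficients alone is exact, but needs a linear relation among the neurons, which is guaranteed only above width $\dim^*$. Below that width the hidden weights must move. The motion must also start from every configuration, including those where the parametrization is singular.

We obtain three results.
\begin{enumerate}
\item Every network with cubic activation can be deformed, at constant function, to one with fewer than $99(n+2)^2$ active neurons. Consequently all sublevel sets of all convex losses are path connected from twice that width on (Theorem~\ref{thm:connected}). The conjecture holds for all activations of degree at most three.
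\item For every activation of degree $k\ge4$ and every nondegenerate input distribution, spurious valleys occur at every width up to $\binom nk$ (Lemma~\ref{lem:examples} and Theorem~\ref{thm:valleys}). The conjecture fails for each of these activations, and the bound $\dim^*$ is asymptotically exact.
\item Matching lower bounds in degrees two and three complete the classification. The threshold has order $n^{k-1}$ for $k\le3$ and equals $(1+o(1))n^k/k!$ for $k\ge4$ (Theorem~\ref{thm:main}).
\end{enumerate}

These are worst-case statements about the existence of paths. They do not describe the trajectory of a training algorithm.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} defines the threshold. Section~\ref{sec:paths} reduces connectivity to compression, which Section~\ref{sec:compression} carries out in degree at most three. Section~\ref{sec:thresholds} constructs valleys and assembles the classification. Section~\ref{sec:discussion} records what is left open.

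\section{Related Work}\label{sec:related}

\subsection{Sublevel sets and spurious valleys}
The closest result is that of Venturi, Bandeira, and Bruna \cite{Venturi2019}. Besides the upper bounds quoted above, they construct spurious valleys for nonnegative activations at widths up to a constant fraction of the lower intrinsic dimension. This leaves a gap of order $n$ or more in every degree $k\ge3$. To our knowledge that gap had not been closed in any such degree.

Freeman and Bruna \cite{FreemanBruna2017} and Baturin \cite{Baturin2026} treat regularized ReLU networks, whose function space is infinite dimensional, and obtain barriers that tend to zero with the width. Lemma~\ref{lem:relocation} is the zero-cost case of their path construction. Nguyen \cite{Nguyen2019} proves exact connectivity when a layer is wide relative to the sample size. Our widths do not involve the sample size.

\subsection{Polynomial networks and tensor decomposition}
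Quadratic activations lead to matrix factorization, and their landscapes are analyzed in \cite{DuLee2018,Soltanolkotabi2019}. Kileel, Trager, and Bruna \cite{Kileel2019} study the widths at which polynomial networks fill their function space. Arjevani et al.\ \cite{Arjevani2025} relate width to optimization for shallow monomial networks through the geometry of symmetric tensors, with a detailed analysis of the quadratic case. Wang et al.\ \cite{Wang2020} analyze a variant of gradient descent for overparameterized decomposition of low-rank tensors. Ibragimov, Mukhammadiev, and Salimova \cite{Ibragimov2026} classify critical points for cubic activation and affine targets. Our cubic theorem allows arbitrary targets and concerns entire sublevel sets.

\subsection{Moment problems and real forms}
Nonnegative polynomials that vanish on a grid were used by Riener and Schweighofer \cite{Riener2018} and by di Dio and Kummer \cite{diDio2021} to show that some truncated moment sequences need many atoms with positive weights. Our certificate in degree $k\ge4$ is of their type. Network coefficients may have either sign, so far fewer neurons represent the same function. The point in Section~\ref{sec:thresholds} is that a continuous path cannot change a sign without first switching off a neuron.

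The cubic argument borrows two further ideas. Diagonalizing several quadratic forms and then equalizing them by Tverberg's theorem \cite{Tverberg1966} is a device of Knill, Laflamme, and Viola \cite{Knill2000} from quantum error correction. Linear subspaces on real hypersurfaces of odd degree go back to Birch \cite{Birch1957}; for sharp versions see Debarre and Manivel \cite{Debarre2000}.

\section{Model and Quantities}\label{sec:setting}

Fix $n\ge2$ and a real polynomial $\sigma(z)=\sum_{j=0}^k\sigma_jz^j$ with $k\ge1$ and $\sigma_k\ne0$. For $\vartheta=(W,\theta)\in\mathcal W_m=(\R^n)^m\times\R^m$, where $W$ has rows $w_1,\ldots,w_m$, put
\[
\Phi_m(\vartheta)(x)=\sum_{i=1}^m\theta_i\,\sigma(w_i^\top x).
\]
Neuron $i$ is \emph{active} if $\theta_i\ne0$. Let $V$ be the linear span of the functions $x\mapsto\sigma(w^\top x)$.

We identify a vector $v$ with the linear form $x\mapsto v^\top x$, so products and powers of vectors are homogeneous polynomials. For a space $E$ of vectors, $\Sym^jE$ is the span of all products of $j$ elements of $E$.

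\begin{assumption}[Data]\label{ass:data}
The random pair $(X,Y)\in\R^n\times\R$ satisfies $\E\norm{X}_2^{2k}<\infty$ and $\E Y^2<\infty$.
\end{assumption}

The loss and its sublevel sets are
\[
F_m(\vartheta)=\E\bigl(\Phi_m(\vartheta)(X)-Y\bigr)^2,
\qquad
\Omega_m(\lambda)=\{\vartheta\in\mathcal W_m:F_m(\vartheta)\le\lambda\}.
\]
Write $\norm{g}^2=\E g(X)^2$ for $g\in V$. We call $X$ \emph{nondegenerate} if this defines a norm on $V$. This holds whenever $X$ has a density.

\begin{definition}[Spurious valley and threshold]
A \emph{spurious valley} is a path component of some $\Omega_m(\lambda)$ that contains no global minimizer of $F_m$. The \emph{threshold} $m^\star(\sigma,n)$ is the least $m_0\ge1$ such that $F_m$ has no spurious valley for any $m\ge m_0$ and any data satisfying Assumption~\ref{ass:data}.
\end{definition}

\begin{definition}[Intrinsic dimensions]
Set $\dim^*=\dim V$ and $\dim_*=\min\{m:\Phi_m(\mathcal W_m)=V\}$.
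\end{definition}

In this notation, the conjecture for $\sigma$ states that $m^\star(\sigma,n)/\dim_*$ is bounded in $n$.

\begin{lemma}[Orders of the intrinsic dimensions]\label{lem:dimensions}
We have $V=\bigoplus_{j:\sigma_j\ne0}\Sym^j\R^n$, and
\[
\binom{n+k-1}{k}\le\dim^*\le\binom{n+k}{k},
\qquad
\frac{n^{k-1}}{2\,k!}\le\frac{\dim^*}{n+1}\le\dim_*\le(k+1)^22^kn^{k-1}.
\]
\end{lemma}

\begin{proof}
The neurons with rows $tw$, $t=0,\ldots,k$, are the polynomials $\sum_j\sigma_jt^jw^j$. Inverting a Vandermonde matrix writes $w^j$ as a combination of these $k+1$ neurons whenever $\sigma_j\ne0$. A form of degree $j\ge1$ is a sum of at most $n^{j-1}$ terms, each a monomial times a linear form. By polarization, each term is a combination of $2^j$ powers $w^j$. This proves the description of $V$, the bounds on $\dim^*$, and the upper bound on $\dim_*$. Finally, a polynomial map from $\R^{m(n+1)}$ onto $V$ requires $m(n+1)\ge\dim^*\ge n^k/k!$.
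\end{proof}

\section{From Compression to Connectivity}\label{sec:paths}

A continuous path in $\mathcal W_m$ is \emph{neutral} if the polynomial $\Phi_m$ is constant along it. Moving an inactive row is neutral. So is transferring output weight between two equal rows.

\begin{definition}[Compression bound]
An integer $P\ge1$ is a \emph{compression bound} for $(\sigma,n)$ if, at every width, every parameter point is joined by a neutral path to a point with at most $P$ active neurons.
\end{definition}

\begin{lemma}[Relocation]\label{lem:relocation}
Let $P$ be a compression bound and $m\ge2P$. For every convex $\mathcal R:V\to\R$, all sublevel sets of $\mathcal R\circ\Phi_m$ are path connected. Moreover, $m^\star(\sigma,n)\le2P$.
\end{lemma}

\begin{proof}
Take two points $\vartheta^A,\vartheta^B$ of a sublevel set and compress both. An active neuron can be moved neutrally to any inactive index: copy its row there and transfer its coefficient. We may thus assume that the active indices of $\vartheta^A$ lie in $\{1,\ldots,P\}$ and those of $\vartheta^B$ lie in $\{P+1,\ldots,2P\}$.

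Move the rows of $\vartheta^A$ with index above $P$ to the corresponding rows of $\vartheta^B$. Move the first $P$ rows of $\vartheta^B$ to those of $\vartheta^A$. The two points now have the same first layer. On the segment between them $\Phi_m$ is affine, so convexity keeps the segment in the sublevel set.

Every element of $V$ is a network of some width, and hence a network of width $P$. The square loss is a nonnegative quadratic function on $V$, so it attains its minimum. Each nonempty $\Omega_m(\lambda)$ is therefore path connected and contains a global minimizer.
\end{proof}

For completeness we include the proof of the known general bound.

\begin{proposition}[Venturi--Bandeira--Bruna \cite{Venturi2019}]\label{prop:vbb}
$m^\star(\sigma,n)\le\dim^*$.
\end{proposition}

\begin{proof}
Let $m\ge\dim^*$. While the active neurons are linearly dependent, move $\theta$ along a relation among them until a coefficient vanishes. Then move the inactive rows so that the $m$ neurons span $V$. A segment in $\theta$ now leads to a global minimizer, and by convexity the loss on it does not exceed its initial value.
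\end{proof}

\section{Exact Compression in Degree at Most Three}\label{sec:compression}

The function $\Phi_m(\vartheta)$ is determined by the moments $\sum_i\theta_iw_i^j$, $0\le j\le k$. It is enough to switch off a neuron while these moments stay fixed. The first two degrees are elementary.

\begin{lemma}[Degrees one and two]\label{lem:low}
For $k=1$ the number $2$ is a compression bound. For $k=2$ the number $2n+2$ is a compression bound.
\end{lemma}

\begin{proof}
Let $k=1$. Among three active neurons, two have coefficients of the same sign. Move their rows linearly to their weighted mean and merge them.

Let $k=2$. Among $2n+3$ active neurons there is a set $I$ of $n+2$ with coefficients of the same sign. Give $\R^I$ the inner product $\sum_{i\in I}\abs{\theta_i}a_ib_i$. Up to sign, the moments of this group form the Gram matrix of the all-ones vector $\mathbf 1$ and the $n$ columns of $(w_i)_{i\in I}$. Choose a unit vector $a$ orthogonal to these $n+1$ vectors. Fix $i\ne i'$ in $I$ and let $b$ be a unit normal to the hyperplane $\{\xi:\xi_i=\xi_{i'}\}$. Both $a$ and $b$ lie in $\mathbf 1^\perp$, which has dimension at least two. Hence a path of rotations fixing $\mathbf 1$ carries $a$ to $b$. Applied to the columns, it preserves the Gram matrix and ends with $w_i=w_{i'}$. Merge these two neurons.
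\end{proof}

For cubics we first work with sums of cubes. Let $E$ be a space of vectors with $\dim E\le N$, and put
\[
Q_N=49(N+1)^2.
\]
A continuous path $(v_1,\ldots,v_p)$ in $E^p$ is \emph{cube-preserving} if $\sum_iv_i^3$ is constant along it.

We use Tverberg's theorem \cite{Tverberg1966}: any list of $(r-1)(N+1)+1$ points of $\R^N$ can be partitioned into $r$ parts whose convex hulls have a common point. We also use the following known fact, cf.\ \cite{Debarre2000}.

\begin{lemma}[A subspace on a real cubic]\label{lem:null}
Every cubic form on $\R^7$ vanishes on some three-dimensional linear subspace.
\end{lemma}

\begin{proof}
Let $\gamma$ be the tautological bundle on the Grassmannian $G_3(\R^7)$, with Stiefel--Whitney classes $\mathsf w_j$. Restricting the form gives a section of the rank-ten bundle $\Sym^3\gamma^*$. By the splitting principle, the top Stiefel--Whitney class of this bundle is
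\[
\prod_{a+b+c=3}(at_1+bt_2+ct_3)=(t_1t_2t_3)^3(t_1+t_2+t_3)=\mathsf w_3^3\mathsf w_1\pmod 2.
\]
The class $\mathsf w_3^3$ is Poincar\'e dual to $G_3(\R^4)\cong\R P^3$, on which $\mathsf w_1$ restricts to the generator. Thus $\mathsf w_3^3\mathsf w_1^3\ne0$. The top class is therefore nonzero, and the section has a zero.
\end{proof}

The next lemma finds a motion of many vectors whose net effect on the sum of cubes has only a few terms. No genericity is assumed.

\begin{lemma}[Collective motion]\label{lem:collective}
Let $v_1,\ldots,v_p\in E$ with $p\ge Q_N-1$, and let $\kappa\in\{0,1\}$. There are $\ell\in E$ and linearly independent $c_1,c_2,c_3\in\R^p$ such that, for all $y_1,y_2,y_3\in E$,
\begin{equation}
\sum_{i=1}^p\Bigl(v_i+\sum_{a=1}^3c_{a,i}\,y_a\Bigr)^3
=\sum_{i=1}^pv_i^3+3\ell\,(y_1^2+y_2^2+y_3^2)+\kappa\,y_1^3.
\label{eq:collective}
\end{equation}
\end{lemma}

\begin{proof}
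On $\R^p$ define the trilinear form $K(c,c',c'')=\sum_ic_ic_i'c_i''$, its cubic form $K(c)=K(c,c,c)$, and the $E$-valued bilinear map $M(c,c')=\sum_ic_ic_i'v_i$. Expanding the cubes shows that \eqref{eq:collective} follows from
\begin{equation}
\sum_ic_{a,i}v_i^2=0,
\qquad
M(c_a,c_b)=\delta_{ab}\,\ell,
\qquad
K(t_1c_1+t_2c_2+t_3c_3)=\kappa t_1^3\quad(t\in\R^3).
\label{eq:three}
\end{equation}

\emph{Step 1: a triangular family.}
We first note that the cubic $K$ cannot vanish identically on a subspace $L$ with $\dim L>p/2$. Suppose it does, and choose $c\in L$ whose support $J$ contains the supports of all elements of $L$. By polarization, $L$ is totally isotropic for the nondegenerate form $K(c,\cdot,\cdot)$ on $\R^J$. This gives $\dim L\le\abs J/2$, a contradiction.

Let $H_0=\{(\varphi(v_i))_{i\le p}:\varphi\in E^*\}$ and $R=6N+7$. Choose $b_1,\ldots,b_R\in\R^p$ successively so that, with $H_r=H_0+\spn(b_1,\ldots,b_r)$,
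\begin{equation}
K(b_r,h,h')=0\quad(h,h'\in H_{r-1}),
\qquad
K(b_r)=1.
\label{eq:triangular}
\end{equation}
This is possible because $\dim H_{r-1}\le7N+6$, so the first requirement consists of at most $\binom{7N+7}{2}<p/2$ linear equations. By the preceding paragraph, some solution has $K\ne0$, and we rescale it.

By \eqref{eq:triangular}, $b_r\notin H_{r-1}$, so the $b_r$ are linearly independent. Taking $h,h'\in H_0$ gives $\sum_ib_{r,i}v_i^2=0$. Thus every vector of $B=\spn(b_1,\ldots,b_R)$ satisfies the first condition in \eqref{eq:three}. Taking $h\in H_0$ and $h'=b_{r'}$ with $r'<r$ gives $M(b_r,b_{r'})=0$. Let $\xi_r$ denote the coordinates on $B$ in the basis $(b_r)$, and put $\ell_r=M(b_r,b_r)$. Then
\begin{equation}
M(c,c')=\sum_{r=1}^R\xi_r(c)\,\xi_r(c')\,\ell_r
\qquad(c,c'\in B).
\label{eq:diagonal}
\end{equation}
Give $B$ the inner product in which the $b_r$ are orthonormal.

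\emph{Step 2: a common vector $\ell$.}
Since $R=6(N+1)+1$, Tverberg's theorem gives a partition $I_1,\ldots,I_7$ of $\{1,\ldots,R\}$, weights $\mu_r\ge0$, and $\ell\in E$ such that
\[
\sum_{r\in I_j}\mu_r=1,
\qquad
\sum_{r\in I_j}\mu_r\ell_r=\ell
\qquad(1\le j\le7).
\]
The seven vectors $\sum_{r\in I_j}\sqrt{\mu_r}\,b_r$ are orthonormal. By \eqref{eq:diagonal}, $M(c,c')=\langle c,c'\rangle\ell$ on their span. By Lemma~\ref{lem:null}, this span contains a three-dimensional subspace $Z$ on which $K$ vanishes. Any orthonormal basis of $Z$ satisfies \eqref{eq:three} with $\kappa=0$.

\emph{Step 3: a reflection.}
Let $r$ be the largest index for which $\xi_r$ is not identically zero on $Z$. Choose an orthonormal basis $c_1,c_2,c_3$ of $Z$ with $\xi_r(c_2)=\xi_r(c_3)=0$, and put $\beta=\xi_r(c_1)\ne0$. Let $\rho$ be the reflection of $B$ that changes the sign of $\xi_r$. It preserves $M$ by \eqref{eq:diagonal}. For $h\in H_{r-1}$, \eqref{eq:triangular} gives
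\[
K(tb_r+h)=t^3+3t^2K(b_r,b_r,h)+K(h).
\]
Every $c\in Z$ has the form $tb_r+h$, so $K(\rho c)=K(c)-2\xi_r(c)^3=-2\xi_r(c)^3$. The vectors $\rho c_a$ therefore satisfy \eqref{eq:three} with $-2\beta^3$ in place of $\kappa$. Multiply all three by the real number $\alpha$ with $-2\alpha^3\beta^3=1$, and replace $\ell$ by $\alpha^2\ell$. This gives $\kappa=1$.
\end{proof}

Translating a vector $y$ along $-\ell$ lowers its cube by $3\ell$ times a sum of squares. Indeed, for $s\ge0$,
\begin{equation}
y^3-(y-s\ell)^3=3\ell\,G_s(y),
\qquad
G_s(y)=s\Bigl(y-\frac s2\ell\Bigr)^2+\frac{s^3}{12}\ell^2.
\label{eq:translation}
\end{equation}
Such a change can be compensated by the motion in \eqref{eq:collective}.

\begin{lemma}[Removing one cube]\label{lem:remove}
If $p\ge Q_N$, every $(v_1,\ldots,v_p)\in E^p$ is joined by a cube-preserving path in $E^p$ to a configuration with $v_p=0$.
\end{lemma}

\begin{proof}
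Write $z=v_p$ and apply Lemma~\ref{lem:collective} with $\kappa=1$ to the other vectors. It suffices to find a continuous path $(v,y_1,y_2,y_3)$ in $E^4$, starting at $(z,0,0,0)$ and ending with $v=0$, on which
\begin{equation}
v^3+y_1^3+3\ell(y_1^2+y_2^2+y_3^2)=z^3.
\label{eq:binary}
\end{equation}
We solve this with $z$ and $\ell$ treated as independent variables. Substitution then covers the case in which they are linearly dependent.

Put $v=az-s\ell$ and $y_1=bz-t\ell$, where $a^3+b^3=1$. By \eqref{eq:translation}, equation \eqref{eq:binary} holds if $y_2^2+y_3^2$ equals the binary quadratic form
\[
S=G_s(az)+G_t(bz)-(bz-t\ell)^2.
\]
Direct expansion gives $G_4(y)-(y-4\ell)^2=3(y-\frac43\ell)^2$. Starting at $(a,b,s,t)=(1,0,0,0)$, move the parameters in four stages:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lll}
\text{moving}&\text{fixed}&S\\ \hline
s:0\to4&a=1,\ b=t=0&G_s(z)\\
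t:0\to4&a=1,\ b=0,\ s=4&4(z-2\ell)^2+\frac13(16+t^3-3t^2)\ell^2\\
(a,b):(1,0)\to(0,1)&s=t=4&G_4(az)+3(bz-\frac43\ell)^2\\
s:4\to0&a=0,\ b=1,\ t=4&\frac13s^3\ell^2+3(z-\frac43\ell)^2
\end{array}
\]
Since $t^3-3t^2\ge-4$ for $t\ge0$, the form $S$ is positive semidefinite throughout. It is zero at the start. Regard $S$ as a symmetric $2\times2$ matrix and set $(y_2,y_3)^\top=S^{1/2}(z,\ell)^\top$. The positive semidefinite square root is continuous, so this is a continuous solution of \eqref{eq:binary} with the required starting point. At the end $a=s=0$, and hence $v=0$.
\end{proof}

To handle every cubic activation we must preserve the lower moments too. Set $N=n+1$, let $\pi$ be the first coordinate on $\R^{N}$, and encode an active neuron by
\begin{equation}
v_i=\theta_i^{1/3}(1,w_i),
\qquad\text{so that}\qquad
\theta_i=\pi(v_i)^3,\quad(1,w_i)=v_i/\pi(v_i).
\label{eq:encode}
\end{equation}
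The form $\sum_iv_i^3=\sum_i\theta_i(x_0+w_i^\top x)^3$ determines all moments of order at most three. Call a configuration or path \emph{admissible} if none of its vectors meets $\ker\pi$. By \eqref{eq:encode}, admissible cube-preserving paths give neutral paths. The path of Lemma~\ref{lem:remove} need not be admissible, so we prepare a group of vectors that can absorb small corrections.

\begin{lemma}[Spanning squares]\label{lem:squares}
Let $(v_1,\ldots,v_p)$ be admissible with span $E\subset\R^N$, and let $p\ge Q_N+N+\binom{N+1}{2}$. An admissible cube-preserving path in $E^p$ joins it to a configuration whose squares span $\Sym^2E$.
\end{lemma}

\begin{proof}
The case $\dim E=1$ is trivial, so assume $\dim E\ge2$. Let $J$ index a basis of $E$ among the $v_i$. Consider all configurations reachable by admissible cube-preserving paths in $E^p$ for which $(v_j)_{j\in J}$ is a basis of $E$. Choose one that maximizes the dimension of $U=\spn\{v_i^2:i\notin J\}$. We show that $U=\Sym^2E$.

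Let $A$, disjoint from $J$, index a basis of $U$ among these squares. Apply Lemma~\ref{lem:collective} with $\kappa=0$ to the vectors with indices outside $A\cup J$. Fix one such index $i$ for which $\gamma=(c_{1,i},c_{2,i},c_{3,i})^\top\ne0$.

Take distinct $j,j'\in J$ and an orthogonal $3\times3$ matrix $O$. For $s\ge0$, translate $v_j$ and $v_{j'}$ by $-s\ell$, and perform the collective motion with
\[
y=(y_1,y_2,y_3)^\top
=\sqrt s\;O\Bigl(v_j-\frac s2\ell,\ v_{j'}-\frac s2\ell,\ \frac{s}{\sqrt6}\ell\Bigr)^\top.
\]
Then $y_1^2+y_2^2+y_3^2=G_s(v_j)+G_s(v_{j'})$. By \eqref{eq:collective} and \eqref{eq:translation}, this path in $s$ is cube-preserving. For small $s$ it is admissible and $J$ still indexes a basis.

The vectors indexed by $A$ have not moved, so maximality forces $(v_i+\gamma^\top y)^2\in U$ for small $s$. The same argument with $-O$ gives $(v_i-\gamma^\top y)^2\in U$. Since $v_i^2\in U$, it follows that $(\gamma^\top y)^2\in U$. Divide by $s$ and let $s\downarrow0$. We obtain $(\alpha v_j+\beta v_{j'})^2\in U$, where $\alpha,\beta$ are the first two entries of $O^\top\gamma$. Varying $O$ shows that $v_j^2$, $v_jv_{j'}$, and $v_{j'}^2$ belong to $U$. As $j,j'$ vary, these products span $\Sym^2E$.
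\end{proof}

\begin{proposition}[Cubic compression]\label{prop:cubic}
Let $k=3$. Every parameter point with at least $99(n+2)^2$ active neurons is joined by a neutral path to a point with fewer active neurons.
\end{proposition}

\begin{proof}
Encode the $p$ active neurons by \eqref{eq:encode}, and let $E$ be their span. We have $Q_N=49(n+2)^2\ge N$ and $p\ge2Q_N+\binom{N+1}{2}$. By Lemma~\ref{lem:squares}, we may assume that $(v_i^2)_{i\in A}$ is a basis of $\Sym^2E$ for some index set $A$. Its complement $I$ has at least $2Q_N$ elements. Let $\varepsilon_i$ be the sign of $\pi(v_i)$.

\emph{Step 1: a path in closed half-spaces.}
Here we move only the vectors indexed by $I$. While at least $Q_N$ of them lie outside $\ker\pi$, apply Lemma~\ref{lem:remove} to those vectors and stop at the first time one of them meets $\ker\pi$. Such a time exists because one of them ends at zero. After finitely many rounds, more than $Q_N$ vectors lie in $\ker\pi$. Apply Lemma~\ref{lem:remove} to these within $E\cap\ker\pi$.

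The concatenation is a cube-preserving path $(v_i(t))_{i\in I}$, $0\le t\le1$. It satisfies $\varepsilon_i\pi(v_i(t))\ge0$ throughout, and $v_{i_0}(1)=0$ for some $i_0\in I$.

\emph{Step 2: moving off the hyperplane.}
Choose $e\in E$ with $\pi(e)=1$, and let $\eta>0$. For $0\le t\le1$ put
\[
\tilde v_i(t)=v_i(t)+\eta t\,\varepsilon_ie\qquad(i\in I).
\]
For $1\le t\le2$ put $\tilde v_{i_0}(t)=(2-t)\eta\,\varepsilon_{i_0}e$ and keep the other vectors fixed. This path is admissible except that $\tilde v_{i_0}(2)=0$. Expanding the cubes gives
\[
\sum_{i\in I}\tilde v_i(t)^3-\sum_{i\in I}v_i(0)^3=e\,S_\eta(t),
\]
where $S_\eta:[0,2]\to\Sym^2E$ is continuous, $S_\eta(0)=0$, and $S_\eta\to0$ uniformly as $\eta\to0$.

\emph{Step 3: exact correction.}
For $\tau\in\R^A$,
\[
\sum_{i\in A}\bigl((v_i+\tau_ie)^3-v_i^3\bigr)=e\,\Psi(\tau),
\qquad
\Psi(\tau)=\sum_{i\in A}\bigl(3\tau_iv_i^2+3\tau_i^2v_ie+\tau_i^3e^2\bigr).
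\]
The derivative of $\Psi:\R^A\to\Sym^2E$ at zero is invertible. For small $\eta$, the inverse function theorem gives a continuous path $\tau(t)=\Psi^{-1}(-S_\eta(t))$ with $\tau(0)=0$, along which the vectors $v_i+\tau_i(t)e$, $i\in A$, avoid $\ker\pi$. Combined with Step 2, this is a cube-preserving path of all $p$ vectors.

Convert it to parameters by \eqref{eq:encode}. On $[1,2)$ we have $(1,w_{i_0})=e$, so the resulting neutral path extends continuously to $t=2$. There $\theta_{i_0}=0$.
\end{proof}

\begin{theorem}[Connected sublevel sets in degree at most three]\label{thm:connected}
Suppose that $k=1$ and $m\ge4$, or $k=2$ and $m\ge4n+4$, or $k=3$ and $m\ge198(n+2)^2$. For every convex $\mathcal R:V\to\R$, all sublevel sets of $\mathcal R\circ\Phi_m$ are path connected. For all data satisfying Assumption~\ref{ass:data}, $F_m$ has no spurious valley.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:low} and repeated use of Proposition~\ref{prop:cubic} give the compression bounds $2$, $2n+2$, and $99(n+2)^2$. Apply Lemma~\ref{lem:relocation}.
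\end{proof}

\begin{remark}[Where the factor $n$ is gained]
Proposition~\ref{prop:vbb} needs a linear relation among the cubes $v_i^3$, which is guaranteed only for order $n^3$ neurons. Lemma~\ref{lem:collective} uses relations among the squares $v_i^2$, which are plentiful at order $n^2$. Moving the rows along such a relation has no first-order effect on the function. The rest of the argument cancels the second- and third-order effects exactly.
\end{remark}

\section{Locked Configurations and Width Thresholds}\label{sec:thresholds}

We now construct networks that cannot be compressed and choose data that place them at the bottom of a valley. A form $q$ of degree $k$ defines a linear functional $\Lambda_q(g)=q(\partial)g/(k!\,\sigma_k)$ on $V$. Since $q(\partial)w^k=k!\,q(w)$,
\begin{equation}
\Lambda_q\bigl(\Phi_m(W,\theta)\bigr)=\sum_i\theta_i\,q(w_i).
\label{eq:functional}
\end{equation}

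\begin{definition}[Locked configuration]\label{def:locked}
A configuration $v^0\in(\R^n)^m$ is \emph{locked} by a nonzero form $q$ of degree $k$ if $q(v_i^0)=0$ for all $i$ and $v^0$ has a bounded open neighborhood $\mathcal O$ such that
\begin{enumerate}
\item[(a)] $v_i\ne0$ and $q(v_i)\ge0$ for all $i$ and all $v\in\overline{\mathcal O}$;
\item[(b)] $\sum_iv_i^k\ne\sum_i(v_i^0)^k$ for all $v\in\partial\mathcal O$.
\end{enumerate}
We then write $\vartheta^0$ for the point with rows $v_i^0$ and all output coefficients equal to one, and $f_0=\Phi_m(\vartheta^0)$.
\end{definition}

\begin{lemma}[Large locked configurations]\label{lem:examples}
A locked configuration of size $m\ge1$ exists in each of the following cases:
\[
k\ge4,\ \ m\le\sum_{j=0}^k\binom{n-1}{j};
\qquad
k=3,\ \ m<\frac{n(n+1)}6;
\qquad
k=2,\ \ m<n.
\]
In particular, for $k\ge4$ one exists whenever $m\le\binom nk$.
\end{lemma}

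\begin{proof}
Applying $q(\partial)$ shows that $\sum_iv_i^k=\sum_i(v_i^0)^k$ implies $\sum_iq(v_i)=\sum_iq(v_i^0)$. If all $q(v_i^0)$ vanish and all $q(v_i)$ are nonnegative, it therefore implies $q(v_i)=0$ for every $i$.

Let $k\ge4$. Put $C=\{1\}\times\{-1,1\}^{n-1}$ and
\begin{equation}
q(x)=x_1^{k-4}\sum_{j=2}^n(x_j^2-x_1^2)^2.
\label{eq:certificate}
\end{equation}
By duality, the dimension of $\spn\{v^k:v\in C\}$ is that of the space of restrictions to $C$ of forms of degree $k$. These restrictions are the multilinear polynomials of degree at most $k$ in $n-1$ signs, so the dimension is $\sum_{j\le k}\binom{n-1}{j}$. Choose $v_1^0,\ldots,v_m^0\in C$ with linearly independent $k$-th powers, and let
\[
\mathcal O=\Bigl\{v:\max_i\norm{v_i-v_i^0}_\infty<\tfrac12\Bigr\}.
\]
On $\overline{\mathcal O}$ every coordinate keeps its sign, which gives (a). If $v\in\overline{\mathcal O}$ has the same power sum as $v^0$, then $q(v_i)=0$ for every $i$. Hence $v_i=t_iv_i^0$ with $t_i>0$. Linear independence gives $t_i^k=1$, so $v=v^0$. This proves (b). The last assertion of the lemma follows from $\binom nk=\binom{n-1}{k}+\binom{n-1}{k-1}$.

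Let $k=3$ and $q=x_1x_n^2$. The Alexander--Hirschowitz theorem \cite{Alexander1995} states, for cubics, that for general $v_1^0,\ldots,v_m^0\in\mathbb C^d$ the map $(y_i)\mapsto\sum_i(v_i^0)^2y_i$ on $(\mathbb C^d)^m$ has rank $\min\{md,\binom{d+2}{3}\}$, unless $(d,m)=(5,7)$. Take $d=n-1$. Our hypothesis says $md<\binom{d+2}{3}$, which also excludes the exception. Since real open sets are Zariski dense, we can choose real $v_i^0$ in $\{x_n=0,\ x_1>0\}$ for which this map is injective. Then $v\mapsto\sum_iv_i^3$ is injective near $v^0$ among configurations in $\{x_n=0\}$. Near $v^0$ we have $q(v_i)\ge0$, with equality only if $v_i\in\{x_n=0\}$. A small ball $\mathcal O$ therefore satisfies (a) and (b).

Let $k=2$ and $q=x_n^2$, and let $v_i^0$ be the $i$-th coordinate vector. The solutions of $\sum_iv_i^2=\sum_i(v_i^0)^2$ are the orthonormal bases of $\R^m\times\{0\}$. A small neighborhood of this compact set serves as $\mathcal O$.
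\end{proof}

\begin{lemma}[Barrier around a locked configuration]\label{lem:barrier}
Let $v^0$ be locked by $q$ and let $X$ be nondegenerate. Suppose that, for some $\tau\ge0$,
\begin{equation}
\E\bigl[(f_0(X)-Y)\,g(X)\bigr]=\tau\Lambda_q(g)
\qquad(g\in V).
\label{eq:residual}
\end{equation}
Then there is $\delta>0$ such that $F_m\ge F_m(\vartheta^0)$ on the path component of $\vartheta^0$ in $\Omega_m(F_m(\vartheta^0)+\delta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:functional}, $\Lambda_q(f_0)=0$. Expanding the square and using \eqref{eq:residual} gives
\begin{equation}
F_m(\vartheta)-F_m(\vartheta^0)
=\norm{\Phi_m(\vartheta)-f_0}^2+2\tau\sum_i\theta_i\,q(w_i).
\label{eq:expansion}
\end{equation}
Follow a path from $\vartheta^0$ and put $v_i=\abs{\theta_i}^{1/k}w_i$, which varies continuously. Up to and including the first time $v$ meets $\partial\mathcal O$, no $v_i$ vanishes, so all $\theta_i$ remain positive. During this time $\theta_iq(w_i)=q(v_i)\ge0$, and the degree-$k$ part of $\Phi_m(\vartheta)$ is $\sigma_k\sum_iv_i^k$. Taking the degree-$k$ part is a bounded linear map on $V$, so \eqref{eq:expansion} yields
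\[
F_m(\vartheta)-F_m(\vartheta^0)\ge c\,\Bigl\lVert\sum_iv_i^k-\sum_i(v_i^0)^k\Bigr\rVert^2
\]
with $c>0$ independent of the path. By (b) and compactness, the right side has a positive minimum $2\delta$ on $\partial\mathcal O$. A path in $\Omega_m(F_m(\vartheta^0)+\delta)$ thus never reaches $\partial\mathcal O$, and the displayed inequality holds along all of it.
\end{proof}

\begin{theorem}[Valleys for every nondegenerate input]\label{thm:valleys}
Let $(k,n,m)$ be as in Lemma~\ref{lem:examples}, let $X$ be nondegenerate, and let $\varepsilon>0$. There is $f^\star\in V$ such that, for $Y=f^\star(X)$, the loss has a spurious valley $\mathcal V$ with nonempty interior and
\[
\inf_{\mathcal V}F_m>\inf_{\mathcal W_m}F_m,
\qquad
\inf_{\mathcal V}F_m\ge(1-\varepsilon)\,\E Y^2.
\]
If $m\ge\dim_*$, the global minimum is zero. A spurious valley also exists for every label $Y'$ sufficiently close to $Y$ in $L^2$.
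\end{theorem}

\begin{proof}
Take a locked configuration, and let $g_q\in V$ represent $\Lambda_q$ in the inner product $\E[g(X)g'(X)]$. Set $f^\star=f_0-\tau g_q$, so that \eqref{eq:residual} holds. Fix a network with a single active neuron satisfying $\theta_1q(w_1)<0$. By \eqref{eq:expansion}, its loss is below $F_m(\vartheta^0)$ for large $\tau$. The component $\mathcal V$ from Lemma~\ref{lem:barrier} is then a spurious valley. It contains a ball around $\vartheta^0$, and its least loss is $F_m(\vartheta^0)$.

Since $\Lambda_q(f_0)=0$, the functions $f_0$ and $g_q$ are orthogonal. Hence
\[
F_m(\vartheta^0)=\tau^2\norm{g_q}^2,
\qquad
\E Y^2=\norm{f_0}^2+\tau^2\norm{g_q}^2,
\]
which gives the second inequality for large $\tau$. If $m\ge\dim_*$, then $f^\star$ is itself a network of width $m$.

Finally, let $F_m'$ be the loss for a label $Y'$ with $\E(Y'-Y)^2\le\eta^2$. Then $\sqrt{F_m'}$ and $\sqrt{F_m}$ differ by at most $\eta$ everywhere. For small $\eta$, the component of $\vartheta^0$ in $\{F_m'\le F_m'(\vartheta^0)\}$ is therefore contained in $\mathcal V$. On it,
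\[
\sqrt{F_m'}\ge\sqrt{F_m(\vartheta^0)}-\eta>\sqrt{\inf F_m}+\eta\ge\sqrt{\inf F_m'}.\qedhere
\]
\end{proof}

If the input distribution may be chosen, the target can be a very narrow network.

\begin{proposition}[A teacher of constant width]\label{prop:teacher}
Let $\sigma(z)=z^k$ with $k\ge4$, and let $k+1\le m\le\binom nk$. There are an input distribution on the unit sphere and a network $f^\star$ of width $k+1$ such that $F_m$ has a spurious valley for $Y=f^\star(X)$.
\end{proposition}

\begin{proof}
Use a configuration locked by \eqref{eq:certificate}. Among forms of degree $k$ in $x_1,x_2$, those with $k$ pairwise nonproportional real linear factors form a nonempty open set that is invariant under change of sign. Since $\Lambda_q(x_1^k)=n-1\ne0$, this set contains a form $b$ with $\Lambda_q(b)>0$. Put $f^\star=-Tb$ and $r=f_0-f^\star$. Choose $T>0$ so large that the restriction of $r$ to the $(x_1,x_2)$-plane still has $k$ such factors. Then $\Lambda_q(r)>0$. Binary forms of degree $k$ have a basis of $k+1$ powers, so $f^\star$ has width $k+1$.

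We claim that every $g\in V$ with $gr\ge0$ on $\R^n$ is a nonnegative multiple of $r$. Choose a basis $a,a'$ of the plane with $r(a)\ne0$. For all $x\in\R^n$ near $a'$, the polynomial $t\mapsto r(x+ta)$ has $k$ simple real roots. The polynomial $t\mapsto g(x+ta)$ must vanish at each of them. Comparing coefficients of $t^k$ gives $g=(g(a)/r(a))\,r$ on an open set, hence everywhere. The factor is nonnegative because $gr\ge0$.

Consider the convex cone in $V^*$ generated by the functionals $g\mapsto r(x)g(x)$ with $\norm{x}_2=1$. By the claim and the bipolar theorem, its closure is the half-space $\{\Lambda:\Lambda(r)\ge0\}$. Being convex, the cone contains the interior of this half-space. Let $\omega$ be the uniform measure on the sphere. For small $\eta>0$, the functional $g\mapsto\Lambda_q(g)-\eta\int rg\,d\omega$ lies in that interior. Hence $\Lambda_q(g)=\int rg\,d\mu$, where $\mu$ is the sum of $\eta\omega$ and finitely many positive point masses.

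Let $X$ have the law obtained by normalizing $\mu$. It is nondegenerate, since $V$ consists of forms of degree $k$, and \eqref{eq:residual} holds. By Lemma~\ref{lem:barrier}, some sublevel component has loss at least $\norm r^2>0$ throughout, whereas the global minimum is zero.
\end{proof}

\begin{theorem}[Width threshold for polynomial activations]\label{thm:main}
Let $\sigma$ be a polynomial of degree $k\ge1$, and let $n\ge2$. Then
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{ll}
1\le m^\star(\sigma,n)\le4&\text{if }k=1,\\
n\le m^\star(\sigma,n)\le4n+4&\text{if }k=2,\\
\frac16n(n+1)\le m^\star(\sigma,n)\le198(n+2)^2&\text{if }k=3,\\
\binom nk<m^\star(\sigma,n)\le\binom{n+k}{k}&\text{if }k\ge4.
\end{array}
\]
The ratio $m^\star(\sigma,n)/\dim_*$ is bounded in $n$ if and only if $k\le3$. For fixed $k\ge4$ this ratio has order $n$, and $m^\star(\sigma,n)/\dim^*\to1$ as $n\to\infty$.
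\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:connected} and Proposition~\ref{prop:vbb}. The lower bounds for $k\ge2$ follow from Theorem~\ref{thm:valleys} with Gaussian $X$. The statements about ratios follow from Lemma~\ref{lem:dimensions}, since $\binom nk$ and $\binom{n+k}{k}$ are both $(1+o(1))n^k/k!$.
\end{proof}

\section{Discussion and Limitations}\label{sec:discussion}

The change at degree four comes from sums of squares. The zero set of a nonnegative quadratic form is a linear space, whereas a sum of squares of quadrics can vanish at exponentially many isolated directions. Neurons placed at these directions cannot move without changing the network function. Proposition~\ref{prop:cubic} shows that, above order $n^2$ neurons, cubics have no obstruction to compression of any kind.

The constant $198$ is not optimized, and we do not determine the leading constant for cubics. For $k\ge4$ the leading constant is determined, but the lower-order terms are not. The results concern one hidden layer, a scalar output, and no regularization. Networks with biases correspond to inputs $(X,1)$, so the upper bounds apply to them with $n+1$ in place of $n$.

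The threshold is a worst case over data and starting points. The valleys of Theorem~\ref{thm:valleys} have positive volume, but we give no quantitative lower bound on their barriers or on the probability that random initialization enters them. Order $n^{k-1}$ may still suffice for typical starting points when $k\ge4$. In the other direction, connected sublevel sets do not exclude flat local minima, and gradient descent need not follow the neutral paths constructed here.

\section{Conclusion}\label{sec:conclusion}

The order of the width at which spurious valleys disappear from a shallow polynomial network is governed by whether a neuron can be switched off at no cost. In degree at most three this is always possible above order $n^{k-1}$ neurons, and relocation then connects every sublevel set. In every higher degree there are locked networks with $(1-o(1))n^k/k!$ neurons, and each lies in a spurious valley for suitable labels. The conjecture of Venturi, Bandeira, and Bruna therefore holds for a polynomial activation exactly when its degree is at most three.

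\end{document}
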